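# One regression is enough: a short proof of identifiability for scaling laws of LLM skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based scaling laws explain the benchmark scores of large language models (LLMs) through a few latent skills that grow with model size and training data. Interpreting those skills requires knowing how far the predictions determine the parameters. For the `Sloth` model, Maia Polo et al. (2024) show that the only ambiguity is an invertible change of skill coordinates, which is orthogonal when the skills have identity covariance. Their proof uses a Cholesky factorization and a comparison of null spaces, ranks, and column spaces. We prove the full theorem in a few lines without any of these. The change of coordinates is the coefficient matrix in the regression of one set of skills on the other, and a single covariance identity gives both its invertibility and its orthogonality. The same matrix yields error bounds when two fits agree only approximately.

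## 1 Introduction

The `Sloth` scaling law of Maia Polo et al. (2024) is a factor model in which the factors, called skills, are linear in observed features of an LLM. Different parameters can give the same predictions, so a label such as "reasoning" has meaning only once this ambiguity is understood. The theorem of that paper, stated and proved in its Appendix A, describes the ambiguity: two standardized parameter sets with equal predictions have the same bias, and their other parameters are related by one invertible matrix $M$.

Most of the original proof is spent showing that $M$ exists. In this work, we write $M$ down and verify that it has the required properties. Our contributions are the following.

- A proof of the theorem under its original hypotheses that consists of one average, one matrix multiplication, two cancellations, and one covariance computation. It needs no matrix factorization, auxiliary lemma, or computation of a rank.
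- An exact decomposition of the discrepancy between any two standardized fits, which makes the theorem quantitative. The main proof does not depend on it.

### 1.1 Related work

**Scaling laws with latent skills:** The model, the assumptions, and the theorem studied here are due to Maia Polo et al. (2024), who take their standardization of the skills from Chen et al. (2019). Cai et al. (2025) develop a variant with random family effects. They fix the skill coordinates through anchor benchmarks and prove consistency and asymptotic normality. Their results concern estimation in that variant, whereas we stay with the original fixed design.

**Identifiability in factor models:** The rotational ambiguity of factor analysis is classical (Anderson and Rubin, 1956). So is the uniqueness of a full-rank factorization up to an invertible matrix; see Piziak and Odell (1999) for an account of such factorizations. Cui and Xu (2025), for example, begin the proof of their Proposition 1 by appealing to this fact. Its textbook proof is the closest relative of our argument, and we borrow from it the multiplication by a one-sided inverse. Roeder et al. (2021) likewise construct an explicit linear map between two learned representations. Expressing a rotation through the cross-moments of two sets of factors is familiar in econometrics (Bai and Ng, 2013). None of these devices is ours. Our point is that the standardization in `Sloth` makes the rank arguments that usually accompany them unnecessary.

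## 2 Identifiability for skill scaling laws

### 2.1 Problem statement

Consider $n$ LLMs, $J$ benchmarks, and $d$ skills. Each LLM contributes one row to a fixed design matrix $X\in\mathbb R^{n\times p}$. In `Sloth`, the row of an LLM with $s$ parameters and $t$ training tokens lists $\log s$, $\log t$, their product, and the family indicators. Our argument applies to general $X$.

The parameters are the loadings $\Lambda\in\mathbb R^{J\times d}$, the bias $b\in\mathbb R^J$, and the coefficients $B\in\mathbb R^{p\times d}$. The skills of LLM $i$ form the row $\theta^{(i)}$ of $\Theta=XB$, and its predicted score on benchmark $j$ is

$$
\mu_{ij}=\gamma_j+(1-\gamma_j)\,\sigma\big(\eta^{(i)}_j\big),\qquad \eta^{(i)}=\Lambda\,{\theta^{(i)}}^{\top}+b. \tag{1}
$$

As in the original theorem, the link $\sigma$ is fixed and injective, and it acts on vectors entrywise. The asymptotes $\gamma_j<1$ are fixed, so knowing the predictions amounts to knowing the vectors $\sigma(\eta^{(i)})$.

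For a second parameter set $(\tilde\Lambda,\tilde b,\tilde B)$ of the same dimensions, define $\tilde\Theta=X\tilde B$, $\tilde\theta^{(i)}$, and $\tilde\eta^{(i)}$ in the same way. Suppose both sets of skills are centered and have covariance $\Psi$. We want to know how the two parameter sets are related when their predictions agree.

### 2.2 Previous approaches to identifiability

Both existing routes start, as ours does, by removing the link and the bias to reach $\Lambda\Theta^\top=\tilde\Lambda\tilde\Theta^\top$.

Maia Polo et al. (2024) then eliminate the skills, obtaining $\Lambda\Psi\Lambda^\top=\tilde\Lambda\Psi\tilde\Lambda^\top$, and factor $\Psi=LL^\top$. A null-space argument shows that $\Lambda L$ and $\tilde\Lambda L$ have equal ranks, and a column-space argument gives an invertible $U$ with $\tilde\Lambda L=\Lambda LU$. They invert a Gram matrix to show that $U$ is orthogonal, set $M=LUL^{-1}$, and return to the skills to recover $\tilde B$.

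A shorter route, and thus the more demanding baseline, uses the uniqueness of full-rank factorizations. Written out in full, it (i) shows that $\tilde\Lambda$ has rank $d$ by computing the rank of the product, (ii) finds $M$ with $\tilde\Lambda=\Lambda M$, (iii) proves that $M$ is invertible, by a rank inequality or by constructing its inverse, (iv) cancels $\Lambda$ and $X$, and (v) compares covariances to obtain orthogonality.

In the next section we keep the skills in the equation, so that (ii) is one multiplication. We also omit (i) and (iii): the cancellations in (iv) do not need them, and (v) supplies invertibility anyway.

## 3 Identifying the skills with one regression

### 3.1 Main result

**Assumption 3.1 (Identifiability constraints).** The matrices $\Lambda$ and $X$ have ranks $d$ and $p$, respectively. For a positive definite matrix $\Psi$,

$$
\frac1n\sum_{i=1}^n\theta^{(i)}=\frac1n\sum_{i=1}^n\tilde\theta^{(i)}=0,
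\qquad
\frac1n\Theta^\top\Theta=\frac1n\tilde\Theta^\top\tilde\Theta=\Psi .
$$

These are the conditions of Maia Polo et al. (2024), with the standardization written out for both parameter sets, as their proof uses it. Nothing is assumed about $\tilde\Lambda$. The rank conditions say that $\Lambda$ and $X$ have linearly independent columns, so either can be cancelled from the left of a matrix equation.

Define the $d\times d$ matrix

$$
M=\frac1n\,\Theta^\top\tilde\Theta\,\Psi^{-1}. \tag{2}
$$

It is the coefficient matrix in the least-squares regression of ${\theta^{(i)}}^\top$ on $\tilde\theta^{(i)\top}$, although the proof uses only the formula.

**Theorem 3.2 (Maia Polo et al., 2024).** *Suppose that Assumption 3.1 holds and that*

$$
\sigma\big(\Lambda\,{\theta^{(i)}}^{\top}+b\big)=\sigma\big(\tilde\Lambda\,\tilde\theta^{(i)\top}+\tilde b\big)\qquad\text{for } i=1,\dots,n. \tag{3}
$$

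*Then $M$ is invertible and*

$$
\tilde b=b,\qquad \tilde\Lambda=\Lambda M,\qquad \tilde B=B(M^\top)^{-1}.
$$

*Moreover, $M\Psi M^\top=\Psi$. In particular, $M$ is orthogonal when $\Psi=I_d$.*

*Proof.* Since $\sigma$ is injective, its two arguments in (3) are equal. Averaging them over $i$ gives $b=\tilde b$, and hence

$$
\Lambda\Theta^\top=\tilde\Lambda\tilde\Theta^\top. \tag{4}
$$

Multiplying (4) on the right by $\frac1n\tilde\Theta\Psi^{-1}$ gives $\Lambda M=\tilde\Lambda$. Substituting this into (4) and cancelling $\Lambda$ gives $\Theta^\top=M\tilde\Theta^\top$. Therefore

$$
\Psi=\tfrac1n\Theta^\top\Theta=M\big(\tfrac1n\tilde\Theta^\top\tilde\Theta\big)M^\top=M\Psi M^\top. \tag{5}
$$

As $\det\Psi\neq0$, equation (5) shows that $M$ is invertible, with $M^{-1}=M^\top$ if $\Psi=I_d$. Finally, $\Theta=\tilde\Theta M^\top$ reads $XB=X\tilde BM^\top$, and cancelling $X$ gives $\tilde B=B(M^\top)^{-1}$. $\square$

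The statement differs from the printed original in two ways. First, the original hypothesis has $XB$ on both sides. This is a misprint, since $\tilde B$ would then not enter the equation; the original proof uses $X\tilde B$ on the right, as (3) does. Second, we record the formula (2) and the identity (5). The latter is equivalent to the representation $M=LUL^{-1}$, with $U$ orthogonal, that appears inside the original proof.

### 3.2 Comparing the proofs

The table lists the work done after (4), apart from cancelling $\Lambda$ and $X$, which all three proofs do.

| Task | Maia Polo et al. (2024) | Full-rank factorization | This work |
|---|---|---|---|
| Handle a general $\Psi$ | Cholesky factorization and conjugation | No extra step | No extra step |
| Find the rank of $\tilde\Lambda$ | Null spaces of Gram matrices | Rank of a product | Not needed |
| Obtain $\tilde\Lambda=\Lambda M$ | Column spaces | Column spaces or a one-sided inverse | A one-sided inverse |
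| Prove invertibility | Equal ranks and column spaces | Rank inequality or a second matrix | Identity (5) |
| Prove orthogonality | Inverse of a Gram matrix | A further covariance computation | The same identity |

Each condition in Assumption 3.1 has a visible role. Centering identifies $b$, the nonsingular common covariance gives (2) and (5), and the two rank conditions allow the two cancellations. Appendix A shows that none of these conditions can be dropped.

## 4 The regression matrix in practice

The proof of Theorem 3.2 is complete. This section records two uses of the explicit matrix (2).

### 4.1 Interpreting the change of coordinates

When $\Psi=I_d$, the entry $M_{k\ell}$ is the sample correlation between skill $k$ of the first fit and skill $\ell$ of the second. Two fits with equal predictions are therefore aligned by their table of skill correlations. No other matrix aligns them, since $\Lambda M'=\Lambda M$ implies $M'=M$.

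Identity (5) also describes the ambiguity exactly. Take any $N\in\mathbb R^{d\times d}$ with $N\Psi N^\top=\Psi$. Then $N$ is invertible, and the parameter set $(\Lambda N,\,b,\,B(N^\top)^{-1})$ has centered skills with covariance $N^{-1}\Psi(N^\top)^{-1}=\Psi$. Its predictions equal those of $(\Lambda,b,B)$ because $\Lambda NN^{-1}B^\top=\Lambda B^\top$.

### 4.2 Comparing fits that nearly agree

Two numerical fits rarely satisfy (3) exactly. We measure their discrepancy by

$$
\varepsilon^2=\frac1n\sum_{i=1}^n\big\|\tilde\eta^{(i)}-\eta^{(i)}\big\|^2,
$$

and write $R=\Theta-\tilde\Theta M^\top=X(B-\tilde BM^\top)$ for the residual of the regression.

**Proposition 4.1.** *Under Assumption 3.1, whether or not (3) holds,*

$$
\varepsilon^2=\|\tilde b-b\|^2+\tfrac1n\big\|\tilde\Theta(\tilde\Lambda-\Lambda M)^\top\big\|_F^2+\tfrac1n\big\|R\Lambda^\top\big\|_F^2,
\qquad
\Psi-M\Psi M^\top=\tfrac1nR^\top R. \tag{6}
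$$

*If $\Psi=I_d$, and $\lambda,\xi>0$ are the smallest singular values of $\Lambda$ and $X/\sqrt n$, then*

$$
\|\tilde b-b\|^2+\|\tilde\Lambda-\Lambda M\|_F^2+\lambda^2\xi^2\|B-\tilde BM^\top\|_F^2\le\varepsilon^2,
\qquad
\|I_d-MM^\top\|_F\le\frac{\varepsilon^2}{\lambda^2}.
$$

*Proof.* Let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Centering gives $\mathbf 1^\top\tilde\Theta=\mathbf 1^\top R=0$, and (2) gives $R^\top\tilde\Theta=\Theta^\top\tilde\Theta-nM\Psi=0$. The matrix with rows $(\tilde\eta^{(i)}-\eta^{(i)})^\top$ equals

$$
\mathbf 1(\tilde b-b)^\top+\tilde\Theta(\tilde\Lambda-\Lambda M)^\top-R\Lambda^\top .
$$

By the relations just noted, these three terms are pairwise orthogonal in the Frobenius inner product. This proves the first identity in (6). The second follows by expanding $\Theta^\top\Theta$ with $\Theta=\tilde\Theta M^\top+R$.

If $\Psi=I_d$, the middle term of the first identity equals $\|\tilde\Lambda-\Lambda M\|_F^2$. The bounds then follow from

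$$
\|R\Lambda^\top\|_F\ge\lambda\|R\|_F\ge\lambda\xi\sqrt n\,\|B-\tilde BM^\top\|_F
\qquad\text{and}\qquad
\|R^\top R\|_F\le\|R\|_F^2. \qquad\square
$$

The three squares in (6) correspond to the three parameter equalities of Theorem 3.2, which is the case $\varepsilon=0$.

## 5 Conclusion

The identifiability theorem for `Sloth` follows from regressing one set of skills on the other. The regression matrix carries one loading matrix to the other, and it preserves the skill covariance. It is therefore invertible, and orthogonal when that covariance is the identity. The same matrix controls the distance between fits that only nearly agree.

**Limitations.** The theorem is not new, and the tools are standard. The simplification is substantial relative to the original proof and more modest relative to the full-rank factorization route, from which it removes two of five steps. Like the original, the result requires a fixed link and fixed asymptotes, so it does not cover the version of `Sloth` with trained links. Proposition 4.1 measures discrepancies before the link is applied; a bound in terms of scores would also require control of $\sigma^{-1}$ on the relevant range.

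## Appendix A. Necessity of the identifiability constraints

Each example below has $d=J=1$, satisfies (3), and meets every part of Assumption 3.1 except the one named. The biases are zero unless specified.

- **Centering.** Take $X=I_2$, $B=(\sqrt2,0)^\top$, $\tilde B=(0,\sqrt2)^\top$, $\Lambda=1$, $\tilde\Lambda=-1$, and $\tilde b=\sqrt2$. Then $\tilde b\ne b$.
- **Common covariance.** Take $X=I_2$, $B=(1,-1)^\top$, $\tilde B=2B$, $\Lambda=1$, and $\tilde\Lambda=1/2$. The first skill has variance one, but the only possible change of coordinates is $1/2$, which is not orthogonal.
- **Nonsingular covariance.** Take $X=I_2$, $B=\tilde B=0$, $\Lambda=1$, and $\tilde\Lambda=0$. No invertible matrix carries $\Lambda$ to $\tilde\Lambda$.
- **Rank of $\Lambda$.** Take $X=I_4$, $B=(1,1,-1,-1)^\top$, $\tilde B=(1,-1,1,-1)^\top$, and $\Lambda=\tilde\Lambda=0$. Then $\tilde B$ is not a multiple of $B$.
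- **Rank of $X$.** Let $X$ have rows $(1,0)$ and $(-1,0)$, and take $B=(1,0)^\top$, $\tilde B=(1,1)^\top$, and $\Lambda=\tilde\Lambda=1$. Again $\tilde B$ is not a multiple of $B$.
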